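# Uniformly Random Neural Architectures: Polynomial-Time Sampling and Limits on Path Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural architecture search (NAS) often optimizes over cells: directed acyclic graphs with one source, one sink, and an operation on every other node. Isomorphic cells are the same architecture. White et al. [1] noted that drawing an architecture uniformly at random can be very expensive, and their theory of encodings uses a random adjacency matrix instead.

We give an algorithm that samples exactly uniformly from the architectures with $n$ nodes, $k$ edges and $r$ available operations. It runs in expected polynomial time for all feasible $n$, $k$ and $r$, and it never tests isomorphism. It also applies when $n$ and $k$ are upper bounds, and it approximates the size of the search space.

We then show that the known truncation threshold for the path encoding, at path length of order $k/n$, does not carry over to uniform architectures. For $r\ge2$ and $k\ge 320\,n\ln n$, almost all paths of almost all architectures have length $\Omega((nk)^{1/3}/\ln^2 n)$. For $k\ge n^{7/5}$, this is tight up to logarithmic factors.

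## 1 Introduction

Most NAS algorithms begin by drawing random architectures. Random search consists of nothing else [4], and evolutionary and predictor-based methods obtain their first population or training set in this way. White et al. [1] identify this step as one of three subroutines that depend on the encoding. They compare sampling the features of an encoding with sampling uniformly from the search space. They observe that the latter can be very costly and is not given by any of their encodings. On NAS-Bench-101 [3] it can be done by lookup, because all of the roughly 423,000 architectures have been listed.

The two kinds of sampling differ. An architecture has many adjacency matrices, and their number depends on its topological orders and its symmetries. The difference also matters for theory, since the theorems that justify truncating the path encoding [1, 2] concern random adjacency matrices. This leads to the question: *can we sample from the search space itself, and does the theory of encodings still hold there?*

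We answer the first part positively, at every edge density. The obstacle is symmetry. The classical approach samples a graph together with an automorphism, which calls for a sum over superpolynomially many cycle types. We instead generate the quotient of the cell by the automorphism, and then unfold it. One counting inequality, valid for every quotient, shows that this procedure rarely rejects. With three operations, as in NAS-Bench-101, it needs fewer than 22 attempts on average, whatever the size of the cell.

We answer the second part negatively for path truncation. Take $k=\lceil 320\,n\ln n\rceil$ and a fixed $r\ge2$. For a random adjacency matrix, a path encoding of polynomial length retains essentially all paths [1]. For a uniform architecture, the truncated encoding needs at least $\exp(n^{2/3-o(1)})$ features to retain even one percent of the paths.

**Our contributions.**

- We give an exact uniform sampler for architectures up to isomorphism, in expected polynomial time for all feasible $n,k,r$. It yields an approximation scheme for the size of the search space, and an encoding whose random features give nearly uniform architectures.
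- For $r\ge2$, we locate the truncation threshold of uniform architectures at $(nk)^{1/3}$, up to logarithmic factors, when $k\ge n^{7/5}$. The lower bound holds for all $k\ge320\,n\ln n$.

## 2 Related Work

**Encodings for NAS.** The path encoding and its first truncation bound are due to White, Neiswanger and Savani [2]. White et al. [1] extended the bound to all densities and found the transition at length $\Theta(k/n)$. Both papers caution that their random graph model need not match the architectures met during a search.

**Sampling graphs.** Efficient samplers are known for DAGs with named nodes [5, 7], including DAGs with a prescribed number of edges, and for DAGs whose out-edges are ordered [6]. These settings avoid the problem of symmetry. Robinson [8] counted unlabeled DAGs by a sum over cycle types. Dixon and Wilf [9] sampled unlabeled graphs by drawing a graph together with an automorphism. Wormald [10] replaced exact counts by upper bounds and restarts, and treated graphs with a prescribed number of edges in a restricted range. We use both of these ideas.

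For undirected graphs, dividing the labeled count by $n!$ gives the right asymptotics only away from the sparse and dense extremes [11]. Theorem 1 shows that for architectures with $r\ge2$, the analogous estimate is within a constant factor at every density. We know of no earlier polynomial-time uniform sampler for these search spaces.

**The shape of random DAGs.** McKay [12] determined the height of a uniform labeled DAG with no edge constraint. Our analysis counts graphs through the area under an exploration walk, as Spencer [13] did for connected graphs. Cube-root scaling is familiar for walks with an area penalty [14], and it appears in the enumeration of sparse DAGs [15].

## 3 Uniform Architectures for NAS

A *cell* is a simple DAG on $\{1,\dots,n\}$ whose only source is node $1$ (the input) and whose only sink is node $n$ (the output). The other nodes are *inner*, and their names need not follow a topological order. Let $\mathcal C(n,k)$ be the set of cells with $k$ edges. It is nonempty when $n\ge2$ and $n-1\le k\le\binom n2$, and we call such parameters *feasible*.

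An *architecture* is a cell with one of $r$ operations on each inner node, taken up to renaming of the inner nodes. Let $A_{n,k,r}$ be the set of architectures with $n$ nodes and $k$ edges. Let $A^{\le}_{n,k,r}$ be the set of those with at most $n$ nodes and at most $k$ edges. NAS-Bench-101 is $A^{\le}_{7,9,3}$. Define
$$L(n,k)=\frac{|\mathcal C(n,k)|}{(n-2)!},\qquad W=r^{n-2}L(n,k).$$
Thus $W$ would be the number of architectures if none of them had a symmetry.

### 3.1 Sampling the search space

Polynomial time means polynomial in $n$ and $\log r$. We allow draws of a uniform integer from a given range, which take expected polynomial time with fair coins. Put
$$\kappa=\begin{cases}1+\frac r{r-1}\left(e^{8/r}-1\right)&\text{if } r\ge2,\\ 1+8e^8(1+\ln n)&\text{if } r=1.\end{cases}$$
Then $\kappa<109$ for $r\ge2$, and $\kappa<22$ for $r\ge3$.

**Theorem 1.** *Given feasible $n,k$ and $r\ge1$, one can compute in polynomial time $W$ and a number $Z$ with*
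$$W\le|A_{n,k,r}|\le Z\le\kappa W.$$
*There is a polynomial-time randomized procedure, called a round, that outputs each architecture in $A_{n,k,r}$ with probability exactly $1/Z$ and otherwise reports failure.*

**Proof sketch.** It suffices to sample a cell with operations together with an automorphism. Collapsing the cycles of the automorphism gives a cell $Q$ with $a$ fewer nodes and, say, $a+\delta$ fewer edges. We compare two ways of enlarging $Q$ by these amounts. One is to unfold it symmetrically. The other is to put a chain of $a$ nodes before its input and add $\delta$ arbitrary edges out of the chain. For every $Q$, the second construction has at least a constant times as many outcomes as the first, once rotations of the cycles are discounted. The comparison is explicit enough to serve as a proposal distribution for rejection sampling. The full proof is in Appendix A.

**Corollary 2.** *Let $A$ be $A_{n,k,r}$ or $A^{\le}_{n,k,r}$, and let $0<\varepsilon<1$.*

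1. *An exactly uniform element of $A$ can be drawn in at most $\kappa$ rounds in expectation.*
2. *With probability at least $3/4$, $O(\kappa/\varepsilon^2)$ rounds estimate $|A|$ within a factor $1\pm\varepsilon$.*
3. *There is a binary encoding of $A$, with length and decoding time polynomial in $n$, $\log r$ and $\log(1/\varepsilon)$, whose uniformly random features decode to each architecture with probability $(1\pm\varepsilon)/|A|$.*

**Proof.** For $A^{\le}_{n,k,r}$, start each round by choosing the numbers of nodes and edges with probability proportional to their value of $Z$. Then replace $Z$ by the sum of these values. In both cases a round outputs each architecture with probability $1/Z$, and it succeeds with probability $|A|/Z\ge1/\kappa$. This gives (1), and Chebyshev's inequality gives (2).

For (3), note that $\log|A|$ is polynomial. We can therefore cap the number of rounds, and the number of coins per draw, at polynomial values while changing the output law by at most $\varepsilon/|A|$ in total variation. Output a fixed architecture if a cap is reached. The features are the coins. ∎

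**Remark.** Other rules for operations can be handled too, such as operations on edges or a budget on their total cost. Suppose the rule is invariant under renaming and allows the same number of assignments on every cell in $\mathcal C(n,k)$. Suppose also that these assignments can be sampled uniformly. Run a round with $r=1$, which produces a cell and an automorphism. Draw an assignment, and keep it if the automorphism preserves it. By the orbit count in Appendix A.2 the result is uniform, and $O(\log n)$ rounds suffice in expectation.

### 3.2 The scalability of the path encoding

The length of a path is its number of edges. Truncating the one-hot path encoding at length $x$ keeps the input–output paths of length at most $x$, and uses at least $r^{x-1}$ features. For a random adjacency matrix with $k$ expected edges, White et al. [1] show that $x=O(k/n)$ keeps nearly all paths in expectation. When $k/n\to\infty$, their calculation also shows that with high probability no longer path exists. Uniform architectures behave differently.

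**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. Let $r\ge2$ and $320\,n\ln n\le k\le\binom n2$. As $n\to\infty$, a uniform element of $A_{n,k,r}$ satisfies the following with probability $1-o(1)$.*

1. *At most an $\exp(-n^{1/4})$ fraction of its input–output paths have length at most $\gamma(nk)^{1/3}/\ln^2n$.*
2. *If $k\ge n^{7/5}$, it has no path longer than $6(nk)^{1/3}\sqrt{\ln n}$.*

**Proof sketch.** The proof of Theorem 1 shows that a uniform architecture has few symmetries, so we may study a uniform cell instead. Sort the cell topologically using a queue, and put $p=k/n^2$. Each node waiting in the queue rules out one possible edge per step. A queue of length $y$ therefore costs about $py$ per step in log-probability. Keeping the queue below $y$ costs about $1/y^2$ per step. These costs balance at $y=p^{-1/3}$, so the cell has about $np^{1/3}=(nk)^{1/3}$ layers. Edges between nearby layers then create far more long paths than there are short ones. The full proof is in Appendix B.

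## 4 Conclusion

Search spaces of cells with node and edge limits can be sampled exactly uniformly, and counted approximately, without being listed. In the range of Theorem 3, their typical members have much longer paths than random adjacency matrices, unless $k$ is within logarithmic factors of $n^2$. The known truncation guarantee thus depends on how architectures are sampled.

Like the truncation theorem of [1], Theorem 3 counts paths and makes no claim about prediction accuracy. We leave open its lower bound for $k<320\,n\ln n$ and its upper bound for $k<n^{7/5}$. We have not run experiments.

## 5 Broader Impact

This work is theoretical. An exactly uniform baseline may help to separate the merits of a search algorithm from the bias of its sampler.

## A Details from Section 3.1 (Sampling the search space)

### A.1 Cells with named nodes

We first count and sample $\mathcal C(n,k)$. Samplers of this kind are known [5, 6], but we need the following form again in Appendix B.

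Sort a cell by Kahn's algorithm [16]. A first-in first-out queue initially holds the input. Step $j$ removes the front node, which receives *position* $j$. It then appends, in increasing order of name, the nodes for which this was the last unprocessed in-neighbor. These are its *children*, and the resulting spanning tree is the *parent tree*.

For $1\le j<n$, let $c_j$ be the number of children of position $j$. Call $j$ a *leaf* if $c_j=0$. Put $Y_0=1$ and
$$Y_j=1+\sum_{i\le j}(c_i-1),\qquad R_j=n-j-Y_j.$$
After step $j$, the queue has length $Y_j$, and the last $R_j$ positions have not yet entered it. The sequence $c$ is *admissible*, meaning that $Y_j\ge1$ for all $j<n$ and $Y_{n-1}=1$.

The $s=k-n+1$ edges outside the parent tree are *extra*. Each joins a position $j$ to one of the last $R_j$ positions, that is, to a node whose parent comes after $j$. Call such pairs *allowed*. Let $F(c)$ be the number of sets of $s$ allowed pairs in which every leaf occurs as a tail. Let $w(c)=\prod_j1/c_j!$.

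**Lemma A.1.** *We have $L(n,k)=\sum_c w(c)F(c)$, summed over admissible $c$. In a uniform cell, $c$ has probability proportional to $w(c)F(c)$, and given $c$ the extra edges are uniform among the $F(c)$ choices. One can compute $L(n,k)$ and draw a uniform cell in polynomial time.*

**Proof.** Take an admissible $c$, a set counted by $F(c)$, and names for positions $2,\dots,n-1$ that increase among siblings. These data define a cell. Kahn's algorithm recovers them, since an allowed pair does not change the last in-neighbor of its head.

If $F(c)>0$, then $R_{n-1}=0$ forces $c_{n-1}\ge1$, and admissibility gives $c_{n-1}=1$. So the output has no sibling, and there are $(n-2)!\,w(c)$ namings. This proves the first two claims.

Let $e_j$ be the number of extra edges with tail $j$. Then $L(n,k)$ is the sum of $\prod_j\binom{R_j}{e_j}/c_j!$ over admissible $c$ and over $e$ with $\sum_j e_j=s$ and $c_j+e_j\ge1$. Dynamic programming over the states $(j,Y_j,e_1+\dots+e_j)$ evaluates this sum, and backtracking samples a term. All denominators divide $n!$. The heads of the extra edges and the names are then drawn uniformly. ∎

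### A.2 Quotients and lifts

A *symmetric triple* $(G,\chi,\sigma)$ consists of a cell $G\in\mathcal C(n,k)$, operations $\chi$ on its inner nodes, and an automorphism $\sigma$ of $(G,\chi)$. By the orbit–stabilizer theorem, every architecture has exactly $(n-2)!$ symmetric triples. There are $(n-2)!\,W$ triples with $\sigma$ the identity, so $W\le|A_{n,k,r}|$.

Let $Q$ be a cell with $m$ nodes. A *multiplicity vector* $\ell$ gives each node $x$ of $Q$ a positive integer $\ell_x$, equal to $1$ at the input and output, with $\sum_x\ell_x=n$. Replace $x$ by the *fiber* $\{x\}\times\mathbb Z_{\ell_x}$, and let $\sigma(x,i)=(x,i+1)$.

For an edge $e=(y,x)$ of $Q$, the pairs from the fiber of $y$ to the fiber of $x$ fall into $g_e=\gcd(\ell_y,\ell_x)$ orbits of $\sigma$. Each orbit has size $h_e=\operatorname{lcm}(\ell_y,\ell_x)$. A *lift* chooses a nonempty set of orbits over every edge of $Q$. Each orbit meets every node of both fibers, so a lift becomes a cell once its inner nodes are named. Operations on $Q$ are copied along the fibers.

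**Lemma A.2.** *A symmetric triple in which $\sigma$ has $m$ cycles arises from exactly $(m-2)!\prod_x\ell_x$ choices of a cell $Q$, operations on $Q$, a multiplicity vector $\ell$, a lift and a naming.*

**Proof.** The length of a longest path from the input is preserved by $\sigma$ and strictly increases along edges. So collapsing the cycles of $\sigma$, and merging parallel edges, gives a cell. The listed data are equivalent to a numbering of the $m-2$ inner cycles together with a choice of the node $(x,0)$ in each cycle. ∎

From now on let $a=n-m\ge1$, which forces $m\ge3$ and $n\ge4$.

We need a short description of $\ell$. For each inner node $x$ of $Q$, let $\nu(x)$ be its out-neighbor of least name. Put $f=\ell-1$, and give each node $x$ a counter equal to $f(x)$. Scan the nodes in the order of Kahn's algorithm. While the counter of the current node $x$ is positive, follow $x,\nu(x),\nu^2(x),\dots$ for as long as the counters are positive, and decrease each of them by one. Call this path a *run*.

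Let $t$ be the number of runs, so $1\le t\le a$. The *description* of $\ell$ lists the starts and node counts of the runs, sorted by the name of the start, with ties in order of creation. It determines $\ell$. It consists of a weakly increasing sequence of $t$ inner nodes and a composition of $a$ into $t$ parts. The number of such lists is
$$D(a,t)=\binom{m-3+t}{t}\binom{a-1}{t-1}\le\frac{n^t}{t!}\cdot\frac ta\binom at.\tag{A.1}$$

Let $I(x)=\sum_{y:\nu(y)=x}f(y)$. Exactly $f(y)$ runs pass through $y$, and each continues to $\nu(y)$ unless that counter is already zero. Hence $\max(f(x)-I(x),0)$ runs start at $x$, and
$$t=\sum_x\max(f(x)-I(x),0),\qquad\sum_xI(x)=a.\tag{A.2}$$

### A.3 Comparing two ways to enlarge a cell

Define
$$T=T_a=\binom n2-\binom m2-a=\frac{a(n+m-3)}2 .$$

**Lemma A.3.** *For every $1\le a\le n-3$, we have $\sum_{\delta=0}^T\binom T\delta L(m,k-a-\delta)\le L(n,k)$.*

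**Proof.** Take $Q\in\mathcal C(m,k-a-\delta)$, and put a chain of $a$ new nodes before its input. Besides the $a$ chain edges, there are $T$ forward pairs whose tail is new. Add $\delta$ of them as edges.

The first new node is the new input. Name the other new nodes and the old input in one of $(n-2)!/(m-2)!$ ways. Give the remaining inner names to the inner nodes of $Q$, preserving their order. The result lies in $\mathcal C(n,k)$. It determines all the choices, because deleting the unique source $a$ times recovers the chain. ∎

The next lemma is the main step. Let $N(Q,\ell)$ be the number of lifts with exactly $k$ edges.

**Lemma A.4.** *Let $Q\in\mathcal C(m,k-a-\delta)$, let $\ell$ have $t$ runs, and suppose $N(Q,\ell)>0$. Then $t\le\delta\le T-t$, and*
$$\frac{N(Q,\ell)}{\prod_x\ell_x}\le B(a,\delta,t):=\left(\frac8n\right)^t\binom T\delta\Big/\binom at .$$

**Proof.** Call an edge $e$ of $Q$ *free* if $g_e\ge2$, and let $\Gamma$ be the total number of orbits over free edges. A lift is determined by which of these $\Gamma$ orbits it contains. Lifts with $k$ edges are pairwise incomparable under inclusion.

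The LYM inequality [17] says that an antichain $\mathcal F$ of subsets of a $\Gamma$-element set satisfies $\sum_{X\in\mathcal F}\binom{\Gamma}{|X|}^{-1}\le1$. So an antichain of sets of size at most $v$ has at most $\beta(v)=\max_{j\le v}\binom\Gamma j$ members. We apply this twice.

*Absent orbits.* The number $T-\delta$ equals the number of nonadjacent pairs in the lift minus the number in $Q$. The fibers contain $\sum_x\binom{\ell_x}2\ge a\ge t$ nonadjacent pairs. Each nonadjacent pair of $Q$ contributes at least one more, and so does each absent orbit over an edge of $Q$. So at most $T-\delta-t$ orbits are absent, and
$$N(Q,\ell)\le\beta(T-\delta-t).\tag{A.3}$$

*Present orbits.* Let $X_0$ be the set of inner nodes outside the image of $\nu$. The *skeleton* consists of the edges $(y,\nu(y))$ and one fixed edge into each $x\in X_0$. In each lift, mark one present orbit over every skeleton edge. Since $\ell_x-1$ runs start at each $x\in X_0$, the number of possible markings is at most
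$$\prod_y\ell_y\prod_{x\in X_0}\ell_x\le2^t\prod_y\ell_y.$$

Let $n_e$ be the number of present orbits over $e$. Let $j_e$ be the number of unmarked present orbits if $e$ is free, and $0$ otherwise. Put $d_e=n_eh_e-1-j_e$. There are three cases.

- If $e$ is not free, then $d_e=h_e-1$.
- If $e$ is free and in the skeleton, then $d_e=n_e(h_e-1)\ge h_e-1$.
- Otherwise $d_e=n_e(h_e-1)-1\ge0$, since $h_e\ge2$.

Let $J(x)$ be the sum of $d_e$ over the edges into $x$. The edges $(y,\nu(y))$ give $J(x)\ge I(x)$. Every inner node is the head of a skeleton edge, so also $J(x)\ge f(x)$. By (A.2),
$$t\le\sum_x\bigl(J(x)-I(x)\bigr)=k-|E(Q)|-\sum_ej_e-a=\delta-\sum_ej_e .$$
For a fixed marking, the sets of unmarked present orbits over free edges therefore form an antichain of sets of size at most $\delta-t$. Thus
$$N(Q,\ell)\le2^t\beta(\delta-t)\prod_x\ell_x.\tag{A.4}$$

*Combining the bounds.* Put $v=\min(\delta,T-\delta)-t$, which we have shown to be nonnegative. For $j\le v$, Vandermonde's identity and unimodality give
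$$\binom\Gamma j\binom{T-\Gamma}t\le\binom T{j+t}\le\binom T\delta,\tag{A.5}$$
provided $\Gamma\le T$.

It remains to bound $T-\Gamma$ from below. Let $b$ be the number of nodes with $\ell_x\ge2$. Their multiplicities sum to $a+b$, and $b\le\min(a,\,n/2,\,m-2)$. Bounding each gcd by the mean of its arguments gives $\Gamma\le(b-1)(a+b)/2$. Also $T\ge a(n+b-1)/2$. Therefore
$$T-\Gamma\ge\frac{an-b(b-1)}2\ge\frac{an}4\ge a,$$
and so $\binom{T-\Gamma}t\ge(n/4)^t\binom at$. By (A.5), $\beta(v)\le(4/n)^t\binom T\delta/\binom at$. Inequalities (A.3) and (A.4) give $N(Q,\ell)\le2^t\beta(v)\prod_x\ell_x$, which completes the proof. ∎

### A.4 Proof of Theorem 1

Let $Z=W+\sum_{a=1}^{n-3}Z_a$, where $m=n-a$ and
$$Z_a=\sum_{\delta=0}^{T_a}\sum_{t=1}^a r^{m-2}\,L(m,k-a-\delta)\,D(a,t)\,B(a,\delta,t).$$
By (A.1) and Lemma A.3,
$$Z_a\le Wr^{-a}\sum_{t=1}^a\frac ta\cdot\frac{8^t}{t!}.\tag{A.6}$$
For $r\ge2$, bound $t/a$ by $1$ and sum over $a\ge t$ first. For $r=1$, use $\sum_tt\,8^t/t!=8e^8$. In both cases $Z\le\kappa W$.

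A round proceeds as follows.

1. Choose the term $W$, or one of the terms $(a,\delta,t)$ of $Z$, with probability proportional to its value. If $W$ is chosen, output a uniform cell with uniform operations, and let $\sigma$ be the identity.
2. Otherwise draw a uniform $Q\in\mathcal C(m,k-a-\delta)$ with uniform operations. Draw one of the $D(a,t)$ lists uniformly.
3. Add up the listed runs to obtain $\ell-1$. Fail if a run reaches the output, or if the list is not the description of $\ell$.
4. Continue with probability $N(Q,\ell)/\bigl(B(a,\delta,t)\prod_x\ell_x\bigr)$, and fail otherwise.
5. Output a uniform lift with $k$ edges, with uniformly random names.

Step 4 is valid by Lemma A.4. The number $N(Q,\ell)$ is the coefficient of $z^k$ in
$$\prod_e\bigl((1+z^{h_e})^{g_e}-1\bigr),$$
and a uniform lift is found by backtracking through the partial products. Together with Lemma A.1, this shows that computing $Z$ and running a round take polynomial time.

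Multiplying the probabilities of the five steps, each choice in Lemma A.2 with $a\ge1$ occurs with probability
$$\frac1{Z\,(n-2)!\,(m-2)!\prod_x\ell_x}.$$
So every symmetric triple with nontrivial $\sigma$ is produced with probability $1/(Z\,(n-2)!)$. By step 1, the same holds when $\sigma$ is the identity. Every architecture therefore has probability $1/Z$, which also shows that $|A_{n,k,r}|\le Z$. ∎

## B Details from Section 3.2 (The scalability of the path encoding)

### B.1 From cells to architectures

**Lemma B.1.** *Let $r\ge2$. An isomorphism-invariant event of probability $o(1)$ for a uniform cell in $\mathcal C(n,k)$ has probability $o(1)$ for a uniform architecture in $A_{n,k,r}$.*

**Proof.** A successful round gives a uniform symmetric triple. By (A.6), its automorphism has $n-a$ cycles with probability at most $Z_a/W\le e^82^{-a}$, for $a\ge1$. So $\mathbb E[a]=O(1)$.

Let $u$ be the number of nodes moved by some automorphism of the architecture. A uniform automorphism moves each of them with probability at least $1/2$, and $a$ is at least half the number of nodes it moves. Hence $\mathbb E[u]\le4\,\mathbb E[a]=O(1)$.

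An architecture with $u\le u_0$ has at most $u_0!$ automorphisms. A uniform cell with uniform operations represents it with probability at least $1/(u_0!\,W)\ge1/(u_0!\,|A_{n,k,r}|)$. So the event has probability at most $O(1/u_0)+u_0!\cdot o(1)$ for a uniform architecture. Let $u_0$ grow slowly. ∎

It therefore suffices to prove Theorem 3 for a uniform cell. We use the notation of Appendix A.1, assume that $n$ is large, and put
$$p=\frac k{n^2},\qquad H=p^{-1/3}\ln n,\qquad S_\tau=\sum_{j=1}^{\tau}Y_j,\qquad\tau_0=\lfloor n/4\rfloor .$$
Then $np\ge320\ln n$ and $npH\ge n^{1/3}$. The number of allowed pairs is $\binom n2-S_{n-1}$.

### B.2 The queue is short

**Lemma B.2.** *Let $\Omega$ be a set of size at most $n^2/2$, with at most $n$ prescribed subsets. Call an $s$-element subset of $\Omega$ good if it meets every prescribed subset. For any $X\subseteq\Omega$, the number of good sets avoiding $X$ is at most $e^{-p|X|/2}$ times the number of good sets.*

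**Proof.** Fix $x\in X$. A good set avoiding $x$ has at least $s-n\ge k/2$ elements whose replacement by $x$ leaves it good. Each good set containing $x$ arises in this way at most $n^2/2$ times. So at most a fraction $1/(1+p)\le e^{-p/2}$ of the good sets avoid $x$. Delete $x$ from $\Omega$ and repeat. ∎

Call $(c_1,\dots,c_m)$ *thin* if $1\le Y_j\le H$ for all $j\le m$ and $Y_m=1$. The weight of any sequence is $\prod_j1/c_j!$.

**Lemma B.3.** *For $m\le n$, the thin sequences of length $m$ have total weight at least $\exp(m-4npH)$.*

**Proof.** Split the indices into at most $2np^{2/3}$ blocks, each of length at most $2p^{-2/3}$. Consider a block of length $b$. The sequences with sum $b$ have total weight $b^b/b!\ge e^{b-1}/\sqrt b$. After normalization, they are the occupancy counts of $b$ random balls in $b$ boxes.

Every such sequence has a cyclic shift in which all partial sums of $c_i-1$ are nonnegative. So this event has probability at least $1/b$. By Hoeffding's inequality, some partial sum exceeds $H-1$ with probability at most $be^{-2(H-1)^2/b}\le ne^{-(\ln n)^2/4}$. The thin sequences of length $b$ thus have weight at least $e^b/n^2$. Concatenating the blocks proves the lemma. ∎

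**Lemma B.4.** *With probability $1-o(1)$, we have $\max_jY_j\le n/100$ and $S_{\tau_0}\le22nH$.*

**Proof.** *A rough bound.* The admissible sequences have total weight at most $(n-1)^{n-1}/(n-1)!\le e^n$. The sequence $\mathbf 1=(1,\dots,1)$ has weight $1$ and no leaves. By Lemma B.2 with no prescribed subsets,
$$F(c)\le e^{-p(S_{n-1}-n)/2}F(\mathbf 1).$$
So with probability at least $1-e^{-n}$,
$$S_{n-1}\le n+4n/p=o(n^2).\tag{B.1}$$
The walk $Y$ falls by at most one per step and ends at $1$. Hence $\max_jY_j^2\le2S_{n-1}$, and the first claim follows.

*A bound for each prefix.* Fix $\tau\in[\tau_0,2\tau_0]$ and $y\le n/100$. Condition on $Y_\tau=y$ and on $c_{\tau+1},\dots,c_{n-1}$. The possible prefixes $(c_1,\dots,c_\tau)$ have total weight at most $\tau^{\tau+y-1}/(\tau+y-1)!\le e^\tau$. All of them satisfy $R_j\ge R_\tau\ge n/4$ for $j\le\tau$.

Let $F^\circ$ count the sets of $s$ allowed pairs in which every leaf after $\tau$ is a tail. It depends on the prefix only through $S_\tau$. By Lemma B.2,
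$$F^\circ\ge F\ge(1-ne^{-pn/8})F^\circ\ge F^\circ/2.$$
The same lemma shows that increasing $S_\tau$ by one multiplies $F^\circ$ by at most $e^{-p/2}$.

Call a prefix *standard* if it is a thin sequence followed by $y-1$ entries equal to $2$. Standard prefixes have $S_\tau\le nH+y^2$. By Lemma B.3, their total weight is at least $\exp(\tau-2y-4npH)$. Call a prefix *bad* if $S_\tau>11nH+4y/p+y^2$. For a bad prefix $c$ and a standard prefix $c'$,
$$F(c)\le2e^{-5npH-2y}F(c').$$
So the conditional probability of a bad prefix is at most $2e^{-npH}$. By a union bound, with probability $1-o(1)$,
$$S_\tau\le11nH+4Y_\tau/p+Y_\tau^2\qquad\text{for all }\tau\in[\tau_0,2\tau_0].\tag{B.2}$$

*Conclusion.* Assume (B.1) and (B.2), and suppose $S_{\tau_0}>22nH$. Then each $\tau\in(\tau_0,2\tau_0]$ has $Y_\tau\ge pS_\tau/16$ or $Y_\tau\ge\sqrt{S_\tau}/2$.

In the first case $S_\tau\ge e^{p/16}S_{\tau-1}$. Since $S_\tau\le n^2$, this happens at most $32(\ln n)/p\le n/10$ times. So the second case happens at least $n/10$ times, and each time $\sqrt{S_\tau}-\sqrt{S_{\tau-1}}\ge1/4$. This gives $S_{2\tau_0}\ge n^2/1600$, contradicting (B.1). ∎

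### B.3 Proof of Theorem 3, part 1

Condition on a sequence $c$ satisfying Lemma B.4. Call the first $\tau_0$ positions *early* and the others *late*. Put $\Lambda=np^{2/3}/\ln n$, so that $\Lambda\ge(n/\ln n)^{1/3}$.

*Every late node is reached by many paths.* The generations of the parent tree occupy consecutive intervals of positions. Just before a generation of size $q$ is processed, it is exactly the content of the queue. So $q\le n/100$, and the queue lengths before its $q$ steps sum to at least $q^2/2$. The generations that are entirely early therefore satisfy $\sum q\ge n/5$ and $\sum q^2\le45nH$. Call such a generation *small* if $q\le450H$. The small generations contain at least $n/10$ nodes.

Put $M=450p^{-2/3}\ln n\ge450H$. Group the entirely early generations into consecutive *bands*, closing a band as soon as its small generations contain at least $M$ nodes. This gives at least $n/(20M)-1=\Omega(\Lambda)$ complete bands. Each has at least $M$ nodes and at least $M/(450H)=p^{-1/3}$ generations.

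Let $v$ lie after band $i+2$. It has an ancestor in every generation of that band. Consider the pairs $(u,z)$ with $u$ in band $i$ and $z$ an ancestor of $v$ in band $i+2$. There are at least $450(\ln n)/p$ of them. All are allowed, because $u$ precedes the parent of $z$. By Lemma B.2 and a union bound, with probability $1-o(1)$ one such pair is an edge, for every $i$ and $v$.

Let $P_i$ be the least number of paths from the input to a node that lies after the first $i-1$ bands. A path can enter $z$ from $u$ or from the parent of $z$, and then descend the tree to $v$. Hence $P_{i+3}\ge2P_i$. So every late node is reached by at least $e^{\eta\Lambda}$ paths, for an absolute constant $\eta>0$.

*There are few short early paths.* Condition on $c$ and on the numbers $e_j$ of extra edges with tail $j$. Different tails then choose their heads independently. For early $j$, a given allowed pair with tail $j$ is present with probability $e_j/R_j\le4e_j/n$.

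A path from the input to an early node is determined by its endpoint, its length, which of its steps are extra, and the set of tails of those steps. Indeed, read backwards, each step goes either to the parent or to the next tail in decreasing order. So the expected number of such paths of length at most $x<n$ is at most
$$n^2\sum_{i\ge0}\frac{x^i}{i!}\cdot\frac{(4k/n)^i}{i!}\le n^2\exp\bigl(4\sqrt{xk/n}\bigr).$$
For $x=\gamma(nk)^{1/3}/\ln^2n$ we have $xk/n=\gamma\Lambda^2$. By Markov's inequality, with probability $1-o(1)$ there are at most $n^3e^{4\sqrt\gamma\Lambda}$ such paths.

*Combining the counts.* Let $v$ be late, and let $U_v$ be the number of paths from $v$ to the output. At most $n^3e^{4\sqrt\gamma\Lambda}U_v$ input–output paths of length at most $x$ have $v$ as their first late node. The total number of input–output paths is at least $e^{\eta\Lambda}U_v$. Summing over $v$, the fraction of short paths is at most
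$$n^4e^{(4\sqrt\gamma-\eta)\Lambda}.$$
With $\gamma=(\eta/8)^2$, this is at most $\exp(-n^{1/4})$ for large $n$. ∎

### B.4 Proof of Theorem 3, part 2

The claim is trivial for $k>n^2/8$, so assume $n^{7/5}\le k\le n^2/8$. The tail of an edge comes no later than the parent of its head. So every edge leads to a later generation, and no path is longer than the height of the parent tree.

The number of trees on $\{1,\dots,n\}$, rooted at $1$, with breadth-first child counts $c$ is $(n-1)!\,w(c)$. By Cayley's formula for forests, $(d+1)n^{n-d-2}$ of the $n^{n-2}$ trees contain a given path with $d$ edges. So a uniform tree has height at least $d$ with probability at most
$$(d+1)\prod_{i=1}^d\left(1-\frac in\right)\le ne^{-d^2/(2n)}.$$
Let $K$ be the number of $s$-element subsets of a set of size $\binom n2$. The sequences of height at least $d$ contribute at most $Kn\,e^{n-d^2/(2n)}$ to $L(n,k)$.

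For a lower bound on $L(n,k)$, put $\rho=\lceil4(\ln n)/p\rceil$. Since $p\ge n^{-3/5}$, we have $\rho=o(n)$ and $\rho\le4npH+1$. Consider thin sequences of length $n-1-\rho$ followed by $\rho$ ones. Every leaf has $R_j\ge\rho$. By Lemma B.2, $F(c)$ is therefore at least half the number of all sets of $s$ allowed pairs.

At most $nH$ of the $\binom n2$ pairs are not allowed. For $i\ge\binom n2-nH$, we have $\binom is/\binom{i-1}s=i/(i-s)\le1+4p$. Hence $F(c)\ge\frac12Ke^{-4npH}$, and Lemma B.3 gives
$$L(n,k)\ge\tfrac12K\exp(n-2-12npH).$$

Take $d=\lceil6(nk)^{1/3}\sqrt{\ln n}\,\rceil$, so that $d^2/(2n)\ge18npH$. If $d\ge n$ there is nothing to prove. Otherwise the height is at least $d$ with probability at most $2e^2n\,e^{-6npH}=o(1)$. Together with Lemma B.1, this completes the proof of Theorem 3. ∎
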